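# A Short Proof that Symmetric Markov Decision Processes Have Symmetric Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of the main theorem of Zinkevich and Balch (2001): in a finite symmetric Markov decision process (MDP), the optimal value function, the $Q$ function and the optimal actions are symmetric, and so is some optimal policy. We let every state imitate the best performance achieved anywhere in its equivalence class. One chain of inequalities shows that the resulting policy is optimal and that its value function is symmetric. The proof starts from the definitions. It uses no fixed point theorem, value iteration or Bellman optimality equation, and it does not assume that an optimal policy exists.

## 1. Introduction and Background

In this paper, we prove Theorem 2 of Zinkevich and Balch (2001), with the same hypotheses and all four conclusions, by constructing a symmetric optimal policy directly.

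Earlier proofs pass through Bellman's optimality equation. Zinkevich and Balch find a symmetric solution of it with Brouwer's theorem. Work on MDP homomorphisms and bisimulation uses induction along value iteration, followed by a limit (Ravindran & Barto, 2001; Givan, Dean, & Greig, 2003; Ferns, Panangaden, & Precup, 2004; Panangaden et al., 2024). For symmetry groups, one can appeal to the uniqueness of the solution (e.g., Zhen et al., 2026). Hutter (2014) compares the optimality equations of a process and its aggregation, and bounds their largest value difference by a fraction of itself. We use that familiar last step too.

The closest argument to ours is *policy switching*: an agent that consults, in each state, whichever of several policies is best there does at least as well as all of them. This goes back to Eaton and Zadeh (1962) and Blackwell (1965), and Chang, Givan, & Chong (2004) give it for a set of policies. Our contribution is to switch among policies and equivalent states simultaneously, so that optimality and symmetry come from the same inequality. We are not aware of an earlier proof that does this. The devices of summing transitions class by class and copying a representative's action already appear in the proof of Zinkevich and Balch. None of these works is needed to check ours.

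## 2. Markov Decision Processes

We first fix notation. Inequalities between functions are meant pointwise.

**Definition 1** *A finite **Markov decision process** consists of nonempty finite sets $\mathcal S$ of states and $\mathcal A$ of actions, real rewards $R(s,a)$, and transition probabilities $T(s,a,u)\ge 0$ with $\sum_{u\in\mathcal S}T(s,a,u)=1$. A discount factor $\gamma\in[0,1)$ is fixed throughout.*

**Definition 2** *A **policy** is a map $\pi:\mathcal S\to\mathcal A$. Its **value function** is*

$$V_\pi(s)=\sum_{t=0}^\infty\gamma^t\,\mathbb E\big[R(s_t,\pi(s_t))\big],$$

*where $s_0=s$ and $s_{t+1}$ is drawn from $T(s_t,\pi(s_t),\cdot)$.*

**Definition 3** *The **lookahead** of $f:\mathcal S\to\mathbb R$ is the function*

$$Lf(s,a)=R(s,a)+\gamma\sum_{u\in\mathcal S}T(s,a,u)f(u).$$

Separating the term $t=0$ in Definition 2 gives

$$V_\pi(s)=LV_\pi(s,\pi(s)).\tag{1}$$

**Definition 4** *A policy $\sigma$ is **optimal** if $V_\sigma\ge V_\pi$ for every policy $\pi$. In that case $V^*=V_\sigma$ is the **optimal value function** and $Q=LV^*$ is the **$Q$ function**. An action $a$ is **optimal** in state $s$ if $Q(s,a)=V^*(s)$.*

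Any two optimal policies dominate each other, so $V^*$ does not depend on which one is used.

## 3. Symmetry in MDPs

Picture a robot in a corridor with a charger at its midpoint. Stepping east from three meters west of the charger is as good as stepping west from three meters east of it. The matching actions have different names, so a symmetry has to relate state-action pairs as well as states. The next three definitions are those of Zinkevich and Balch, with $\sim$ standing for both of their relations $E_{\mathcal S}$ and $E_{\mathcal A}$.

**Definition 5** *An **MDP symmetry** consists of equivalence relations on $\mathcal S$ and on $\mathcal S\times\mathcal A$ such that:*

1. *whenever $s\sim s'$ and $a\in\mathcal A$, some $a'\in\mathcal A$ has $(s,a)\sim(s',a')$;*
2. *$(s,a)\sim(s',a')$ implies $s\sim s'$.*

**Definition 6** *A real function on $\mathcal S$ or on $\mathcal S\times\mathcal A$ is **symmetric** if it is constant on each equivalence class. A policy $\sigma$ is **symmetric** if $s\sim s'$ implies $(s,\sigma(s))\sim(s',\sigma(s'))$. The optimal actions are **symmetric** if, whenever $(s,a)\sim(s',a')$ and $a$ is optimal in $s$, also $a'$ is optimal in $s'$.*

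**Definition 7** *The MDP is **symmetric** if $R$ is symmetric and, for every equivalence class $C$ of states, so is the function*

$$T_C(s,a)=\sum_{u\in C}T(s,a,u).$$

Equivalent states need not be related by any relabeling of the MDP. For instance, take two states, one action and zero rewards, and let both states move to the first. The states may be declared equivalent, yet exchanging them does not preserve $T$. Thus the theorem below cannot be proved just by relabeling policies.

**Theorem 1** *(Zinkevich & Balch, 2001) In a finite symmetric MDP:*

a. *$V^*$ exists and is symmetric;*

b. *$Q$ is symmetric;*

c. *the optimal actions are symmetric;*

d. *some optimal policy is symmetric.*

The Appendix contains the complete proof. We next describe its idea and what it saves.

## 4. Simplifying the Proof

What is the most that can be earned from a given equivalence class? Try every policy from every state of the class, and call the record $W$. Now have each state in the class copy the record holder's first move. By symmetry, the copied move earns the same reward and reaches each class with the same probability. Any shortfall from the record must therefore arise after the first step, where it is discounted. So the largest shortfall is at most $\gamma$ times itself, and there is no shortfall.

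For comparison, the simplest earlier proof that we know studies the operator $Uf(s)=\max_a Lf(s,a)$. Like ours, it needs equation (1), the two properties of $L$ in Lemma 1 of the Appendix, and the copying of actions across a class. It must also establish that:

1. $U$ is a contraction in the maximum norm;
2. the iterates $U^k0$ therefore converge to a fixed point;
3. this fixed point dominates every $V_\pi$;
4. a policy that is greedy for the fixed point attains it;
5. $U$ preserves symmetry, so the iterates and their limit are symmetric.

Items 1–4 are usually quoted from a textbook (Puterman, 1994). Our proof replaces all five items with the single chain (3), and $U$ never appears. When $\sim$ is equality, the chain is just the policy switching proof that an optimal policy exists. Symmetry adds one equality to it.

## 5. Implications for Single Agent and Multiagent Learning

### 5.1 Symmetrizing a Policy

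Because the proof never uses an optimality equation, it also applies to policies that are not optimal. A learner that knows the values of some policies can combine them into a symmetric policy without loss at any state.

**Theorem 2** *Let $\Delta$ be a nonempty set of policies in a finite symmetric MDP. For each class $C$, fix $(\pi,r)\in\Delta\times C$ maximizing $V_\pi(r)$, and for each $s\in C$ choose $\sigma(s)$ with $(s,\sigma(s))\sim(r,\pi(r))$. Then $\sigma$ is symmetric, and $V_\sigma(s)\ge V_\tau(s')$ whenever $\tau\in\Delta$ and $s'\sim s$.*

Proof: Restrict the maximum in (2) of the Appendix to policies in $\Delta$. The argument from there through (4) applies unchanged. ∎

### 5.2 Optimal Homogeneous Policies

For completeness, we also derive the multiagent theorem of Zinkevich and Balch (their Theorem 3). The deduction is a condensed form of theirs.

**Theorem 3** *Consider a finite MDP with $\mathcal S\subseteq(\mathcal S_{agent})^n$ and $\mathcal A=(\mathcal A_{agent})^n$. Suppose that every permutation $P$ of the $n$ coordinates preserves $\mathcal S$ and satisfies $R(Ps,Pa)=R(s,a)$ and $T(Ps,Pa,Pu)=T(s,a,u)$. If the coordinates of each state are distinct, then some optimal policy satisfies $\sigma(Ps)=P\sigma(s)$ for all $P$ and $s$.*

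Proof: The relations $s\sim Ps$ and $(s,a)\sim(Ps,Pa)$ satisfy Definition 5. Each $P$ permutes each class $C$, so $T_C(Ps,Pa)=T_C(s,a)$ and the MDP is symmetric. Take $\sigma$ from Theorem 1.d. Given $s$ and $P$, its symmetry yields a permutation $P'$ with $P's=Ps$ and $P'\sigma(s)=\sigma(Ps)$. Distinctness of the coordinates of $s$ forces $P'=P$. ∎

## 6. Conclusions and Future Work

The existence of an optimal policy and the symmetry of the solution can be proved together, by maximizing over equivalent states as well as over policies. Apart from the series defining $V_\pi$, the proof involves only finite sums and finite maxima.

Its last step relies on $\gamma<1$. It would be interesting to find an equally short argument for the average reward criterion.

## Appendix

We record two properties of the lookahead and then prove Theorem 1.

**Lemma 1** *In a finite symmetric MDP, let $f,g:\mathcal S\to\mathbb R$ and $c\in\mathbb R$.*

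a. *If $f\le g+c$, then $Lf\le Lg+\gamma c$.*

b. *If $f$ is symmetric, then so is $Lf$.*

Proof: Part a holds because $T(s,a,\cdot)$ is a probability distribution. For part b, let $f_C$ be the value of $f$ on the class $C$. Then $Lf=R+\gamma\sum_C f_C\,T_C$ is a linear combination of symmetric functions. ∎

Proof of Theorem 1.a and 1.d: There are finitely many states and policies, so we can define

$$W(s)=\max\{V_\pi(r):\ \pi\text{ a policy},\ r\sim s\}.\tag{2}$$

This function is symmetric, and $V_\pi\le W$ for every $\pi$.

For each class, fix one pair $(\pi,r)$ attaining the maximum. For each $s$ in the class, use condition 1 of Definition 5 to choose $\sigma(s)$ with $(s,\sigma(s))\sim(r,\pi(r))$. The policy $\sigma$ is symmetric, since its choices within a class are all equivalent to one pair.

Let $d=\max_s\big(W(s)-V_\sigma(s)\big)$. For any state $s$, with $(\pi,r)$ the pair fixed for its class,

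$$
\begin{aligned}
W(s)=V_\pi(r)&=LV_\pi(r,\pi(r)) &&\text{by (1)}\\
&\le LW(r,\pi(r)) &&\text{by Lemma 1.a, as }V_\pi\le W\\
&=LW(s,\sigma(s)) &&\text{by Lemma 1.b}\\
&\le LV_\sigma(s,\sigma(s))+\gamma d &&\text{by Lemma 1.a, as }W\le V_\sigma+d\\
&=V_\sigma(s)+\gamma d &&\text{by (1).}
\end{aligned}\tag{3}
$$

Hence $d\le\gamma d$. Since $\gamma<1$, this gives $d\le0$, that is,

$$W\le V_\sigma.\tag{4}$$

But $W$ dominates the value function of every policy, including $\sigma$. So the symmetric policy $\sigma$ is optimal, and $V^*=V_\sigma=W$ is symmetric. ∎

Proof of Theorem 1.b: Apply Lemma 1.b to $V^*$. ∎

Proof of Theorem 1.c: If $(s,a)\sim(s',a')$, then $s\sim s'$, so parts a and b give $Q(s,a)-V^*(s)=Q(s',a')-V^*(s')$. One side is zero exactly when the other is. ∎
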